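# Universal Linear Predictive Coding: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

A lossless predictive coder rounds a linear prediction to an integer and entropy-codes the residual. The theory of universal linear prediction suggests that, on $n$ samples, each unknown coefficient should cost about $\log n$ bits. We show that for individual sequences the worst-case price is $n^{1/3}$ bits per coefficient, up to logarithmic factors. One code attains this price for all model orders at once, with no condition on the coefficients or on the autocorrelation of the data, and no code attains a smaller exponent. On a fixed alphabet, the min-max redundancy for order $p\le n^{1/3}$ is $\Theta(p^2+\log n)$. The cube-root law also holds for the excess squared error over rounded linear predictors.

## 1 Introduction

Feder and Singer [1] used the mixtures of universal coding to build a predictor whose total squared error is within $O(p\log n)$ of that of the best linear predictor of order $p$. The logarithmic cost per coefficient was later sharpened and shown to be necessary [2] [3], and it agrees with the cost of a parameter in a smooth family of sources [4]. We ask whether this rule holds in the compression systems that use linear prediction. In such a system the samples are integers, and the prediction is rounded before it is subtracted [5]. Rounding makes the codelength a discontinuous function of the coefficients. The analysis of [1], which needs nearby coefficients to perform almost equally well, then no longer applies.

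The available substitute is to count threshold functions. On a fixed alphabet there are $2^{\Theta(p^2)}$ rounded predictors of order $p$ [6], so $O(p^2)$ bits are enough to name one. If the regressor vectors may be chosen freely, this cost can be forced within $O(p^2)$ samples [7], which amounts to $\sqrt n$ bits per coefficient. In linear prediction, however, successive regressors are shifts of one sequence. To our knowledge, the price in this case had not been located between $\log n$ and $\sqrt n$.

We show that the exponent is $1/3$. For the upper bound, we prove that the outputs of a rounded predictor along any one sequence can be reproduced causally from a description of about $pn^{1/3}$ bits. For the lower bound, we construct predictors which, when fed their own outputs, write out the binary digits of their own coefficients. These predictors can have arbitrarily small coefficients, so the effect is not due to instability or overflow.

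## 2 Statement of the Problem and Main Result

Let $x_1^n=x[1],\dots,x[n]$ be an arbitrary sequence over the integer alphabet $\mathcal X=\{-A,\dots,A-1\}$, of size $k=2A\ge2$. Set $x[t]=0$ for $t\le0$. Logarithms are to base 2. For $\underline a=(a_0,\dots,a_p)\in\mathbb R^{p+1}$, the rounded predictor of order $p$ and its residual are

$$\hat x_{\underline a}[t]=\operatorname{clip}\Big\lfloor a_0+\sum_{l=1}^p a_l\,x[t-l]\Big\rfloor,\qquad e_{\underline a}[t]=x[t]-\hat x_{\underline a}[t]\pmod k,$$

where clip returns the nearest element of $\mathcal X$. The offset $a_0$ covers both truncation and rounding to the nearest integer. The best predictive coder of order $p$, tuned to the whole sequence, has ideal codelength

$$\ell_p(x_1^n)=\min_{\underline a,\,q}\ \sum_{t=1}^n-\log q(e_{\underline a}[t]),$$

where $q$ ranges over distributions on the $k$ residual values. Thus $\ell_p/n$ is the smallest empirical entropy of the residual.

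We identify a code with a probability assignment $P$ on $\mathcal X^n$, whose conditional probabilities can drive an arithmetic coder. By Shtarkov's formula [8], the min-max redundancy is

$$R(n,p)=\min_P\max_{x_1^n}\big[-\log P(x_1^n)-\ell_p(x_1^n)\big]=\log\sum_{x_1^n}2^{-\ell_p(x_1^n)}.\tag{1}$$

Let $\rho(n)$ be the same quantity with $\underline a$ fixed at zero. It is the cost of learning $q$ alone, and equals $\frac{k-1}{2}\log n+O(1)$ for fixed $k$ [8]. Finally, put

$$K(n,p)=\min\big\{p^2\log k,\ \ p\,n^{1/3}(\log n)^{5/3}\big\}.$$

The letters $c$ and $C$ denote positive absolute constants, whose values may change between statements.

**Theorem 1** *(a) For $n\ge k$, there is a code $P_u$ such that every $x_1^n\in\mathcal X^n$ satisfies*

$$-\log P_u(x_1^n)\le\min_{1\le p\le n}\big[\ell_p(x_1^n)+C\,K(n,p)\big]+\rho(n).$$

*(b) For all $1\le p\le n$,*

$$R(n,p)\ge\max\big\{\rho(n),\ c\min(p^2,\sqrt{np}\,)\big\}.$$

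*In particular, for a fixed alphabet and all sufficiently large $n$,*

$$c\,n^{1/3}\ \le\ \max_{1\le p\le n}\frac{R(n,p)}{p}\ \le\ C\,n^{1/3}(\log n)^{5/3}.\tag{2}$$

By (2), the best redundancy guarantee of the form $p\,f(n)$ has $f(n)=n^{1/3+o(1)}$, whether or not the order is known to the code. The theorem also shows how long a sequence must be before the full cost of naming the predictor is incurred. For a fixed alphabet, $R(n,p)=\Theta(p^2+\log n)$ when $n\ge p^3$, while $R(n,p)=o(p^2)$ when $n=o(p^3/\log^5p)$.

The proof rests on two fixed-order results which do not involve the residual code. They are Theorems 2 and 3, given in Sections 3 and 4. Section 5 combines them.

## 3 An Upper Bound for Fixed Order

A *causal predictor* is a rule $f$ that assigns a value $f(x_1^{t-1})\in\mathcal X$ to each possible past. We replace the continuum of linear predictors by a finite set of causal predictors. As in [9], the member that imitates a given $\underline a$ may depend on the sequence.

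**Theorem 2** *Let $n\ge k$ and $1\le p\le n$. There is a set $\mathcal F_p$ of at most $2^{CK(n,p)}$ causal predictors with the following property. For every $x_1^n\in\mathcal X^n$ and every $\underline a\in\mathbb R^{p+1}$, some $f\in\mathcal F_p$ satisfies $f(x_1^{t-1})=\hat x_{\underline a}[t]$ for all $1\le t\le n$.*

The idea is to divide time into blocks of length $\lambda$, and the coefficients into the first $\lambda$ and the rest. The first group is sent exactly. Within a block, the second group acts only on samples from before that block. If $r$ suitable blocks are disclosed in advance, then on average only about $p/r$ times in each other block need further information. That information could be long, but it is long only at numerical scales which the first $\lambda$ coefficients can produce. There are about $\lambda$ such scales, and each needs attention only about $p$ times. Up to logarithms, the total is $p(\lambda+r+n/(\lambda r))$, which is of order $pn^{1/3}$ when $\lambda=r=n^{1/3}$.

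We use the following lemma, proved in Appendix A. Its pigeonhole argument is the one used by Kane, Lovett, Moran and Zhang [10] to infer signs from comparisons. The *scale* of a nonzero real number $v$ is $\lfloor\log|v|\rfloor$.

**Lemma 1** *For positive integers $s$ and $B$, let $H(s,B)=8s\lceil\log(2sB)\rceil$, and let $V$ be the set of integer vectors in $[-B,B]^s$.*

*(i) In any list of $H(s,B)$ vectors from $V$, some vector is a combination of its predecessors with coefficients in $\{0,1,-1\}$.*

*(ii) For any $w\in\mathbb R^s$, the nonzero numbers $w^T\psi$, $\psi\in V$, have fewer than $2H(s,B)$ distinct scales.*

**Proof of Theorem 2:** Write $L=\log n$ and $D=p+2$. The predictor is determined by which of the $k^{p+1}$ inequalities

$$a_0+\sum_{l=1}^p a_l\xi_l\ge\gamma,\qquad \xi\in\mathcal X^p,\ \gamma\in\mathcal X,\tag{3}$$

hold. Its output on the window $\xi$ is the largest $\gamma$ satisfying (3), or $-A$ if there is none. A slight increase in $a_0$ removes all ties without changing the predictor. Since $k^{p+1}$ hyperplanes divide $\mathbb R^{p+1}$ into at most $(k^{p+1}+1)^{p+1}$ cells, there are $2^{O(p^2\log k)}$ distinct predictors. This gives the first term of $K(n,p)$.

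For the second term, set

$$\lambda=\lceil n^{1/3}L^{-4/3}\rceil,\qquad r=\lceil n^{1/3}L^{2/3}\rceil .\tag{4}$$

If $\lambda>p$, then $p^2\log k\le p\lambda L$ and the first bound suffices. Assume therefore that $\lambda\le p$. We construct a description, written by an encoder that knows $\underline a$ and $x_1^n$, from which a decoder can compute each $\hat x_{\underline a}[t]$ after seeing $x_1^{t-1}$.

*Step 1: Integer coefficients.* For $w=(w_0,\dots,w_p,w_*)\in\mathbb R^D$, require $w^T(1,\xi,-\gamma)\ge0$ when (3) holds, and $w^T(1,\xi,-\gamma)\le-1$ when it fails. A large multiple of $(\underline a,1)$ satisfies this system. Apply Cramer's rule to the equations of a minimal face of the solution set, and clear the denominator. This gives an integer solution with entries at most $D!A^D$ in magnitude.

Double this solution and add 1 to $w_0$. The resulting vector $w$ has $O(pL)$ bits per entry. The entry $w_0$ is odd, all other entries are even, and (3) holds exactly when $w^T(1,\xi,-\gamma)>0$.

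*Step 2: Reduction to ranks.* The description begins with $w_1,\dots,w_\lambda$ and $w_*$. From these the decoder obtains the set of even integers

$$E=\Big\{w_*\gamma-\sum_{l=1}^{\lambda}w_l\xi_l\ :\ \gamma,\xi_1,\dots,\xi_\lambda\in\mathcal X\Big\}.$$

For each $\theta\in E$, take its first representation in a fixed order, and put $\delta_\theta=(0,-\xi_1,\dots,-\xi_\lambda,0,\dots,0,\gamma)$. Then $w^T\delta_\theta=\theta$. Define also

$$u_t=(1,\underbrace{0,\dots,0}_{\lambda},x[t-\lambda-1],\dots,x[t-p],0),\qquad v_t=w^Tu_t .$$

The integer $v_t$ is odd. Call the number of elements of $E$ below $v_t$ the *rank at time $t$*. At time $t$, each inequality (3) compares $v_t$ with an element of $E$ which the decoder can compute from the past. The rank and the past therefore determine $\hat x_{\underline a}[t]$.

Divide the times into $J=\lceil n/\lambda\rceil$ consecutive blocks of length at most $\lambda$. All the vectors $u_t$ of a block are determined by the $p$ samples that precede it.

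*Step 3: A few ranks determine the others.* This is a block form of the sampling argument for linear programs [11] [12]. Let $\theta_t^-<v_t<\theta_t^+$ be the neighbors of $v_t$ in $E\cup\{\pm\infty\}$. Associate with time $t$ the constraint

$$\theta_t^-+1\le z^Tu_t\le\theta_t^+-1,\qquad z\in\mathbb R^D.$$

It is determined by $u_t$ and the rank at time $t$, and $w$ satisfies it.

For a set $S$ of times, let $z(S)$ be the point of least Euclidean norm that satisfies their constraints. By the optimality conditions, $z(S)$ is a nonnegative combination of the inward normals of the active inequalities. By Carathéodory's theorem, $D$ normals suffice. Hence $S$ has a subset $S_0$ of at most $D$ times, called a *basis*, such that $z(S')=z(S)$ whenever $S_0\subseteq S'\subseteq S$.

Suppose $r<J$, and fix one basis for each union of $r+1$ blocks. For a set $\mathcal S$ of $r$ blocks and a block $I\notin\mathcal S$, let $M(\mathcal S,I)$ be the part of the basis of $\mathcal S\cup\{I\}$ that lies in $I$. Counting each basis element once gives

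$$\sum_{\mathcal S}\sum_{I\notin\mathcal S}|M(\mathcal S,I)|\le D\binom J{r+1}.$$

There are $\binom Jr$ choices of $\mathcal S$, so one of them satisfies

$$\sum_{I\notin\mathcal S}|M(\mathcal S,I)|\le D\,\frac{J-r}{r+1}=O\Big(\frac{pn}{\lambda r}\Big).\tag{5}$$

Call its blocks *disclosed*, and call the times in the sets $M(\mathcal S,I)$ *marked*. If $r\ge J$, disclose all blocks and mark nothing.

The constraints of the disclosed blocks and of the marked times in $I$ determine the point $z=z(\mathcal S\cup\{I\})$. This point satisfies every constraint of $I$. Comparing $z^Tu_t$ with $E$ then gives the rank at every time in $I$. It remains to convey only

$$N=O\Big(r\lambda+\frac{pn}{\lambda r}\Big)$$

ranks, each at a stage when the decoder already knows the corresponding $u_t$.

*Step 4: Conveying the ranks.* We show that $O\big((N+\lambda pL^2)L\big)$ bits suffice. Let $H=H(D,A)=O(pL)$. The decoder maintains a set $W\subseteq\mathbb R^D$ containing $w$. Initially, $W$ consists of all vectors that agree with $w$ in the coordinates sent in Step 2.

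To convey the rank at time $t$, the two sides repeat the following operation for as long as possible. They take the least $\theta\in E$ for which the sign of $z^T(u_t-\delta_\theta)$ is not constant over $z\in W$, and set $\psi=u_t-\delta_\theta$. The encoder sends a *report*, consisting of the scale $j$ of the nonzero integer $w^T\psi$ and the integer $\lfloor4H2^{-j}w^T\psi\rfloor$. Since $0\le j=O(pL)$, a report fits in a fixed field of $O(L)$ bits. The decoder keeps only those $z\in W$ for which $\lfloor4H2^{-j}z^T\psi\rfloor$ has the reported value. From then on,

$$|z^T\psi-w^T\psi|<\frac{2^j}{4H}\qquad\text{for all }z\in W.\tag{6}$$

This settles the sign for $\theta$. The repetition therefore ends, and when it does the rank is known. The set $W$ is carried over to the next rank. We count the reports in two ways.

First, each scale $j$ occurs in fewer than $H$ reports altogether. Otherwise, apply Lemma 1(i) to the first $H$ vectors $\psi$ reported at that scale, whose entries lie in $[-A,A]$. One of them is a signed sum of earlier ones. By (6), just before its report, every $z\in W$ satisfied $|z^T\psi-w^T\psi|<2^j/4$. Since $|w^T\psi|\ge2^j$, its sign was already settled, which is a contradiction.

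Second, call $j$ *special* if it is within 1 of the scale of $\theta-\theta'$ for some distinct $\theta,\theta'\in E$. The vectors $\delta_\theta-\delta_{\theta'}$ are supported on $\lambda+1$ fixed coordinates and have entries in $[-2A,2A]$. By Lemma 1(ii), there are $O(\lambda L)$ special scales.

Suppose that a report on $\psi=u_t-\delta_\theta$ has a scale $j$ which is not special. Then $2^j\le|v_t-\theta|<2^{j+1}$, and every $\theta'\in E$ satisfies either $|\theta-\theta'|<2^{j-1}$ or $|\theta-\theta'|\ge2^{j+2}$. In both cases $|v_t-\theta'|>2^{j-1}$. Every $z\in W$ agrees with $w$ on the supports of $\delta_\theta$ and $\delta_{\theta'}$, so after this report

$$\big|z^T(u_t-\delta_{\theta'})-(v_t-\theta')\big|=|z^T\psi-w^T\psi|<2^{j-2}.$$

All the signs for time $t$ are now settled. Thus each rank needs at most one report whose scale is not special. The total number of reports is at most $N+O(\lambda L)H=N+O(\lambda pL^2)$, as required.

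*Step 5: The description.* It has four parts:

1. The coefficients of Step 2, using $O(\lambda pL)$ bits.
2. The location of each disclosed block and the $p$ samples preceding it, using $O(rpL)$ bits.
3. The number and the list of the marked times, using $O(L+pnL/(\lambda r))$ bits by (5).
4. The reports, first for the disclosed blocks and then for the marked times in increasing order.

Before time 1, the decoder recovers the ranks in the disclosed blocks. At the start of any other block, it knows all the vectors $u_t$ of that block. It reads the reports for the marked times there, and finds the remaining ranks as in Step 3. It then produces the predictions as in Step 2.

Since $\lambda\le p$, the choice (4) makes the total length

$$O\Big(pL\Big[\lambda L^2+r+\frac n{\lambda r}\Big]\Big)=O\big(p\,n^{1/3}L^{5/3}\big).$$

Pad all descriptions to a common length of this order. Every bit string of that length defines a causal predictor, if the decoder outputs 0 whenever its instructions cannot be carried out. These predictors form $\mathcal F_p$. ■

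Although a description may quote future samples, each member of $\mathcal F_p$ is a fixed causal rule, and the set $\mathcal F_p$ does not depend on the data.

## 4 A Lower Bound for Fixed Order

We now construct many sequences, each of which is predicted without error, after a short start-up, by some rounded linear predictor.

**Theorem 3** *Let $0<\varepsilon<1$, and suppose that $\nu=\min(p,\sqrt{n/p}\,)$ exceeds a sufficiently large absolute constant. There are an integer $M\ge cp\nu$, times $t_1<\dots<t_M\le n$, and sequences $x_\beta\in\{-1,0\}^n$ indexed by $\beta\in\{0,1\}^M$, with the following properties.*

*(i) $x_\beta[t_i]=-\beta_i$, and the samples before $t_i$ depend only on $\beta_1,\dots,\beta_{i-1}$.*

*(ii) For each $\beta$, some predictor of order $p$ with $a_0=0$ and $\sum_l|a_l|<\varepsilon$ satisfies $\hat x_{\underline a}[t]=x_\beta[t]$ for all $p<t\le n$.*

The construction imitates a successive-approximation converter. Some coefficients store long binary numbers. A pulse in the recent past selects one of them, and other recent samples hold the digits found so far. The rounding operation then supplies the next digit.

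It is convenient to describe this first with several binary signals. A *network* with $G$ tracks and memory $\mu\ge1$ consists of binary sequences $y_1[\tau],\dots,y_G[\tau]$, $0\le\tau<\tau_1$, such that

$$y_i[\tau]=\mathbf 1\Big\{\omega_i+\sum_{j=1}^G\sum_{l=0}^{\mu}\omega_{ijl}\,y_j[\tau-l]>0\Big\},\qquad \mu\le\tau<\tau_1 .$$

The weights are real, and $\omega_{ij0}=0$ for $j\ge i$. The next lemma, proved in Appendix B, interleaves a network into one recurrence. Joshi et al. [13] showed that a single iterated threshold function can simulate threshold circuits. Here we need a simulation that loses only a constant factor in both memory and time.

**Lemma 2** *For each $G$ there are integers $0<s_1<\dots<s_G<T$ with the following property. For every network with $G$ tracks and memory $\mu$, there is a binary sequence $y$, equal to zero for $t\le0$, such that $y[T\tau+s_i]=y_i[\tau]$ and, for suitable real $a_l$,*

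$$y[t]=\mathbf 1\Big\{\sum_{l=1}^{T(\mu+1)}a_l\,y[t-l]>0\Big\},\qquad T\mu\le t<T\tau_1.\tag{7}$$

*Each other sample of $y$ is a constant or a copy of an earlier sample, in a pattern depending only on $G$.*

**Proof of Theorem 3:** Take integers $b,d\ge2$, and let $m=bd$. Write each time $0\le\tau<b^2m$ as

$$\tau=(gb+j)m+ib+h,\qquad 0\le g,j,h<b,\quad 0\le i<d.$$

The $b$ times sharing a triple $(g,j,i)$ form a *slot*. There are $M=mb$ slots. Assign the bits of $\beta$ to the slots in time order, and write $\beta(g,j,i)$ for the bit of a slot. Store these bits in the $m$ integers

$$\alpha_{ib+b-1-g}=\sum_{j=0}^{b-1}\beta(g,j,i)\,2^{b-1-j}.$$

Define seven tracks by the middle column of the following table. We claim that they obey the rules in the last column for $\tau\ge m+1$.

| Track | Value at $\tau$ | Rule |
|---|---|---|
| clock | $\mathbf 1\{h=0\}$ | clock$[\tau-b]$ |
| probe | $\mathbf 1\{h=j\}$ | probe$[\tau-m+b-1]$ if clock$[\tau]=1$, otherwise probe$[\tau-m-1]$ |
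| reset | $\mathbf 1\{j=0\}$ | probe$[\tau]$ if clock$[\tau]=1$, otherwise reset$[\tau-1]$ |
| ptr | $\mathbf 1\{\tau\bmod m=g\}$ | ptr$[\tau-m-1]$ if reset$[\tau]=1$, otherwise ptr$[\tau-m]$ |
| reg | $\beta(g,h,i)\,\mathbf 1\{h<j\}$ | $0$ if reset$[\tau]=1$, otherwise reg$[\tau-m]\vee($probe$[\tau-m]\wedge$ hold$[\tau-m+b])$ |
| out | $\beta(g,j,i)\,\mathbf 1\{h=b-1\}$ | $\mathbf 1\{\Sigma[\tau]>0\}$ |
| hold | the bit of the preceding slot, or $0$ in the first slot | out$[\tau-1]$ if clock$[\tau]=1$, otherwise hold$[\tau-1]$ |

Here

$$\Sigma[\tau]=\frac12+\sum_{l=0}^{m-1}\alpha_l\,\mathrm{ptr}[\tau-l]-\sum_{l=0}^{b-1}2^l\big(\mathrm{reg}[\tau-l]+\mathrm{probe}[\tau-l]\big)-2^b\big(1-\mathrm{clock}[\tau-b+1]\big).\tag{8}$$

The rules for clock, reset and hold follow directly from the definitions. The rule for probe takes the slot $m$ steps earlier and rotates it cyclically by one place. This matches the increase of $j$ by one modulo $b$.

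The rule for ptr keeps the position of the pulse modulo $m$ when $j\ge1$. When $j=0$, the index $g$ has just increased, and the rule advances the pulse by one place. No pulse wraps around, since $g\le b-1<m-1$.

For reg, the case $j=0$ is immediate. When $j\ge1$, the term reg$[\tau-m]$ supplies the digits with $h<j-1$. The other term supplies the digit with $h=j-1$, because hold$[\tau-m+b]=\beta(g,j-1,i)$.

It remains to check out. The pulses of ptr are at least $m$ steps apart, so the first sum in (8) is at most $2^b-1$. If $h\ne b-1$, the last term therefore makes $\Sigma[\tau]$ negative. If $h=b-1$, the last term vanishes and the first sum is $\alpha_{ib+b-1-g}$. The second sum is the value of the $j$ leading digits of this number, plus $2^{b-1-j}$. Hence

$$\Sigma[\tau]=\frac12+\big(\beta(g,j,i)-1\big)2^{b-1-j}+\sum_{j'>j}\beta(g,j',i)\,2^{b-1-j'},$$

which is positive exactly when $\beta(g,j,i)=1$. This proves the claim.

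The rule for out is a threshold rule. Each of the others is a fixed Boolean function of at most four bits, and can be written using a fixed number of additional AND, OR and NOT tracks. These additional tracks are read only at zero delay, and we set them to zero for $\tau\le m$. We thus have a network of memory $m+1$ whose number of tracks is an absolute constant. The integer $T$ of Lemma 2 is then also an absolute constant. Choose

$$b=\Big\lfloor\frac{\nu}{4T}\Big\rfloor,\qquad d=\Big\lfloor\frac p{2Tb}\Big\rfloor .$$

For $\nu\ge8T$, we have $b,d\ge2$ and $p/(4T)\le m\le p/(2T)$. It follows that

$$T(m+2)\le p,\qquad Tb^2m\le n,\qquad M=mb\ge\frac{p\nu}{32T^2}.$$

Take $y$ from Lemma 2, continue it to time $n$ by the recurrence (7), and set $x_\beta=-y$. Multiply the $a_l$ by a positive number small enough that $\sum_l|a_l|<\varepsilon$. This leaves (7) unchanged. The number $\sum_la_lx_\beta[t-l]$ now lies in $(-1,1)$. Its floor is $-1$ if $\sum_la_ly[t-l]>0$, and is $0$ otherwise. This proves (ii).

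Let $t_i$ be the position in $y$ of the last sample of out in the $i$-th slot. By the table, $x_\beta[t_i]=-\beta_i$, and every earlier sample involves only the bits of earlier slots. This proves (i). ■

## 5 Proof of the Main Result

Theorem 2 permits a double mixture as in [1], with a uniform prior on $\mathcal F_p$ in place of the Gaussian prior on the coefficients. Theorem 3 supplies many large terms in the sum (1).

**Proof of Theorem 1:** For part (a), let $Q$ be a code for residual sequences with redundancy at most $\rho(n)$ against all memoryless distributions. For a causal predictor $f$, let $e_f(x_1^n)$ be its residual sequence modulo $k$. The map $e_f$ is a bijection, so $Q(e_f(x_1^n))$ is a probability assignment. Define

$$P_u(x_1^n)=\frac{n+1}{n}\sum_{p=1}^n\frac1{p(p+1)}\,\frac1{|\mathcal F_p|}\sum_{f\in\mathcal F_p}Q\big(e_f(x_1^n)\big).$$

Fix $x_1^n$ and $p$. By Theorem 2, some $f\in\mathcal F_p$ has the same residuals as the best predictor of order $p$. Keeping only that term gives

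$$-\log P_u(x_1^n)\le\ell_p(x_1^n)+\rho(n)+\log|\mathcal F_p|+\log\big(p(p+1)\big).$$

The last two terms are $O(K(n,p))$, which proves (a).

For part (b), the choice $\underline a=0$ gives $R(n,p)\ge\rho(n)\ge1$. The sum in (1) is nondecreasing in $p$. It is also nondecreasing in $n$: under the best pair $(\underline a,q)$ for $x_1^n$, the probabilities of its $k$ one-sample extensions add up to $2^{-\ell_p(x_1^n)}$. It therefore suffices to prove that $R(n,p)\ge c\sqrt{np}$ for $p\le n\le p^3$.

In this range $\nu=\sqrt{n/p}$. Suppose first that $\nu\ge\nu_0$, a large absolute constant. Each sequence of Theorem 3 has at most $p$ nonzero residuals, all equal to $\pm1$. Let $q(0)=1-p/n$, and divide the remaining probability equally between $+1$ and $-1$, which coincide if $k=2$. Then

$$\ell_p(x_\beta)\le p\log\frac{2n}p-n\log\Big(1-\frac pn\Big)\le p\,(3+2\log\nu).$$

The $2^M$ sequences are distinct, so (1) gives

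$$R(n,p)\ge cp\nu-p\,(3+2\log\nu)\ge\frac c2\sqrt{np},$$

provided that $\nu_0$ is large enough.

If $\nu<\nu_0$, apply this bound to the smaller order $p'=\lfloor n/\nu_0^2\rfloor$. For $n$ above an absolute constant we have $n\le p'^3$, and we obtain $R(n,p)\ge R(n,p')=\Omega(n)=\Omega(\sqrt{np})$. The remaining bounded values of $n$ are covered by $R(n,p)\ge1$. This proves (b).

Finally, (2) follows from (a), and from (b) with $p=\lfloor n^{1/3}\rfloor$. ■

The proof of (a) uses only the redundancy of $Q$. It therefore applies to Golomb codes, context models, or any other family of residual codes, with $\rho(n)$ replaced by the min-max redundancy of that family. Theorems 2 and 3 also apply to the loss function of [1].

**Corollary 1** *Let $n\ge k$. There is a sequential real-valued predictor $\tilde x$ such that, for every $x_1^n\in\mathcal X^n$ and $1\le p\le n$,*

$$\sum_{t=1}^n(x[t]-\tilde x[t])^2-\min_{\underline a\in\mathbb R^{p+1}}\sum_{t=1}^n(x[t]-\hat x_{\underline a}[t])^2\le CA^2K(n,p).$$

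*For every sequential predictor and every $1\le p\le n$, the left side is at least $c\min(p^2,\sqrt{np}\,)-p$ on some sequence.*

**Proof of Corollary 1:** Give each $f\in\mathcal F_p$ the prior weight it has in $P_u$. Multiply this weight by $\exp(-l/(8A^2))$, where $l$ is the squared error of $f$ so far, and predict with the weighted average. The function $z\mapsto\exp(-(x-z)^2/(8A^2))$ is concave for $|x-z|\le2A$. As in [1], Jensen's inequality then bounds the excess error over $f$ by $8A^2\ln\big(p(p+1)|\mathcal F_p|\big)$. Theorem 2 gives the upper bound.

For the lower bound, draw $\beta$ uniformly in Theorem 3. By (i), any predictor has expected total squared error at least $M/4$. By (ii), the best rounded predictor has total squared error at most $p$. If $\nu$ is too small for Theorem 3, the asserted bound is negative for small $c$, and the zero sequence suffices. ■

## 6 Algorithmic Issues

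The mixture $P_u$ is finite but very large, and we do not give an efficient implementation. Two simpler approaches can be assessed using the results above.

The first is to send each coefficient with $O(\log n)$ bits and then encode the residual with $Q$. This is itself a code, so Theorem 1(b) applies to it. For a fixed alphabet and $p=\lfloor n^{1/3}\rfloor$, the side information and $\rho(n)$ together take $o(p^2)$ bits. There must then be a sequence on which every such predictor leaves $\Omega(p^2)$ more bits of residual entropy than the best real-coefficient predictor.

The second is to change the class by dithering. Before rounding, add independent variables uniform on $[0,1)$, known to both encoder and decoder. Fix a sequence and coefficients bounded in magnitude by $n$, both chosen independently of the dither. Move the coefficients to the nearest point of a grid with spacing $1/(n^2(p+1)A)$. Each unrounded prediction moves by at most $n^{-2}$, so all $n$ rounded predictions are unchanged with probability at least $1-1/n$. For $k,p\le n$, a grid point takes $O(p\log n)$ bits to name. In this weaker sense, which is an instance of the smoothing principle of [14], dither restores the logarithmic price.

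## 7 Concluding Remarks

The logarithmic cost per coefficient of universal linear prediction does not survive the rounding step of a lossless coder. For individual sequences, the worst-case cost per coefficient is $n^{1/3}$ up to logarithmic factors, both in codelength and in squared error. It is attained for all model orders by one mixture. It is smaller than the $\sqrt n$ cost for unrestricted regressors because a sliding window has a short description and most of it is known several steps ahead.

Two questions are left open. The bounds agree up to constants for $p\le n^{1/3}$ on a fixed alphabet, but for larger $p$ they leave the cost of the predictor between $\sqrt{np}$ and roughly $\min(n,pn^{1/3})$. Also, the lower bound on codelength uses the ability of the residual code to encode long runs of zeros cheaply. It does not settle the case of residual codes that spend a fixed positive number of bits on every sample.

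## A Proof of Lemma 1

Let $\kappa=\lceil\log(2sB)\rceil$ and $H=8s\kappa$. The subset sums of $H$ vectors from $V$ take at most $(2HB+1)^s$ values. Since $2HB+1\le9\kappa2^\kappa<2^{8\kappa}$, this is less than $2^H$. Two distinct subsets therefore have the same sum. Cancelling their common members and solving for the last remaining vector proves (i).

For (ii), suppose that there are $2H$ distinct scales. Choose $H$ of the same parity, $j_1<\dots<j_H$, with corresponding vectors $\psi_1,\dots,\psi_H$. For every $i$,

$$\sum_{i'<i}|w^T\psi_{i'}|\le\sum_{i'<i}2^{j_{i'}+1}\le\tfrac23\,2^{j_i}<|w^T\psi_i|.$$

No $\psi_i$ can then be a signed sum of its predecessors, contradicting (i). ■

## B Proof of Lemma 2

We first normalize the network. Follow each track by a copy of itself, and let the track read its own past from that copy. Place three constant tracks, equal to 1, at the front, with the rules $y_1[\tau]=y_3[\tau-1]$, $y_2[\tau]=y_1[\tau]$ and $y_3[\tau]=y_2[\tau]$. Replace each offset $\omega_i$ by a weight on $y_1$. After renumbering, we have $G'=2G+3$ tracks, with no offsets and with $\omega_{iil}=0$.

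Put $\sigma_i=4^i$, $T=4^{G'+1}$ and $S=\{\sigma_1,\dots,\sigma_{G'}\}$. The $s_i$ of the lemma are the $\sigma$'s of the original tracks. By uniqueness of base-4 expansions, two sums of three elements of $S$ are congruent modulo $T$ only if they have the same multiset of terms. The same holds for sums of two elements.

Set $y[T\tau+\sigma_i]=y_i[\tau]$, and set $y[t]=0$ at all other times. Call $t$ *active* if $t\bmod T\in S$, and *idle* otherwise. For $i\ne j$, with $l\ge1$ or $j<i$, place the weight $\omega_{ijl}$ at lag $Tl+\sigma_i-\sigma_j$. These lags are distinct and lie between 1 and $T(\mu+1)$. At every lag in $\{1,\dots,T-1\}$ that is not congruent to a difference of two elements of $S$, place the weight $-\Lambda$, where $\Lambda>\sum|\omega_{ijl}|$. All other weights are zero.

Consider an active time $T\tau+\sigma_i$ with $\tau\ge\mu$. The weights $-\Lambda$ read idle times and contribute nothing. The weight $\omega_{i'j'l}$ reads an active time only if $\sigma_i+\sigma_{j'}\equiv\sigma_{i'}+\sigma_j$ for some $j$. Since $i'\ne j'$, this forces $i'=i$ and $j'=j$. The weight then reads exactly $y_j[\tau-l]$, so (7) is the rule of track $i$.

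Now consider an idle time $t\ge T\mu$. We claim that at least one of $t-\sigma_1$, $t-\sigma_2$, $t-\sigma_3$ is not congruent to a difference of two elements of $S$. Suppose otherwise, and write

$$t\equiv\sigma_1+\sigma_i-\sigma_j\equiv\sigma_2+\sigma_{i'}-\sigma_{j'}\pmod T.$$

Since $t$ is idle, $j\notin\{1,i\}$. The multisets $\{1,i,j'\}$ and $\{2,i',j\}$ are equal, so $j'=j$, and then $i=2$. The same argument with $\sigma_3$ gives $i=3$, a contradiction.

Hence some weight $-\Lambda$ reads a constant track. The sum in (7) is negative, in agreement with $y[t]=0$. ■
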